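# The effective sample size of a single large graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In node-level Graph Machine Learning, a predictor is often trained on one large graph and then used on new ones. The $n$ training nodes are not $n$ independent samples, and their dependence is carried by edges that are themselves random. Classical symmetrization therefore does not apply, and the usual guarantees rely on a stable predictor, a fixed dependency structure, or many training graphs.

We determine how much one graph is worth, for every latent position model. Let $\mathrm{cov}(M)$ be the expected largest fraction of the graph lying within distance $L$ of $M$ nodes. For any class of depth-$L$ predictors, the estimation error is at most $\max_M \mathrm{cov}(M)\,\mathfrak R_M$, up to a polynomial in $L$ and $\log n$, where $\mathfrak R_M$ is the ordinary Rademacher complexity on $M$ examples. No stability, smoothness or sparsity is assumed. For every kernel and every VC dimension $K$, the resulting rate is optimal among all learning algorithms, up to factors of the same kind. On sparse Erdős–Rényi graphs of degree $d$ it is $\sqrt{Kd^L/n}$. On scale-free graphs of exponent $2<\tau<3$ it is $(K/n)^{(\tau-2)^L/(\tau-1)}$, so each layer multiplies the exponent by $\tau-2$.

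## 1 Introduction

For i.i.d. data, the gap between training and test error is governed by the complexity of the model class and the number of samples. For **inductive node-level learning from a single graph**, it is not clear what should replace the number of samples. A Graph Neural Network (GNN) with $L$ layers reads the ball of radius $L$ around each node. These balls overlap, and the pattern of overlaps changes from one graph to the next.

Keriven and Viegas (2026) recently set up a statistical framework for this problem. On Latent Position Models (LPMs), they bound the estimation error by bounded differences and covering numbers. This requires predictors that react very little to the change of one edge or one node. They observe that Rademacher arguments break down, and leave both sharper methods and scale-free graphs as open directions.

We characterize the worst-case estimation error of depth-$L$ predictors on every LPM. The graph enters through one quantity, its **covering profile**, which records how much of the graph $M$ balls of radius $L$ can cover. The profile describes an obvious obstruction: when many nodes see the same node, they can all copy its feature and behave as one sample. Our main result is that, up to powers of $L$ and $\log n$, there is no other obstruction.

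**Outline.** Sec. 2 defines local predictors and the covering profile. Sec. 3 states a Rademacher bound for a single graph and a matching lower bound for every kernel. Sec. 4 computes the optimal rates for sparse, geometric and scale-free graphs. Proofs are deferred to the Appendix.

**Related work.** Rademacher bounds for GNNs are available when graphs are sampled independently (Garg et al., 2020). For node tasks, one can take the neighborhoods to be i.i.d. (Verma and Zhang, 2019), work transductively (Esser et al., 2021; see Ayday et al., 2026), or use many training graphs (Vasileiou et al., 2025). The stability bound of Keriven and Viegas (2026) applies to dense graphs, where our lower bound shows that some assumption beyond locality is necessary. Its application to GNNs needs degrees of order at least $\log n$.

When the dependency structure is *fixed*, one can color it (Janson, 2004; Usunier et al., 2005). A coloring must separate nodes whose balls meet, which leaves about $n/d^{2L}$ samples on a random graph of degree $d$. Inequalities for read-$k$ families do better (Finner, 1992; Gavinsky et al., 2015). Closest in spirit to our result, Wang et al. (2017) measure the size of a networked sample by a fractional matching number of a fixed hypergraph. Here the overlaps are random, and the variables read by a node depend on the values already read. Beck et al. (2012) and Alekseev et al. (2025) study concentration for such adaptive families in complexity theory.

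Our proofs borrow the tree-graph argument of Aizenman and Newman (1984), a splitting argument of Rudelson and Vershynin (2006), truncated chaining in the style of Ossiander (1987), and the block representation of Hoeffding (1963).

## 2 Local predictors on a single random graph

**Settings.** Throughout, $n\ge3$ and $L\ge1$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if this holds in both directions. We write $a\approx b$ if $a$ and $b$ agree up to a constant times a fixed power of $L\log n$. Suprema are assumed measurable.

### 2.1 Background on LPMs and risks

An LPM draws latent variables and then conditionally independent edges:
$$x_1,\dots,x_n\overset{iid}{\sim}P_x,\qquad a_{ij}\sim\mathrm{Ber}(w(x_i,x_j)).$$
The kernel $w:\mathcal X^2\to[0,1]$ is any symmetric measurable function. Our bounds are non-asymptotic, so $P_x$ and $w$ may depend on $n$ in any way.

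We let $x_i$ contain as many independent uniform coordinates as needed, which $w$ ignores. They carry the noise in features and labels. Node features can then be written $z_i=z(x_i)$.

Let $B_L(i)$ be the set of nodes within distance $L$ of $i$, and let $B_L(S)=\bigcup_{i\in S}B_L(i)$. The **ego-graph** of $i$ is the graph induced on $B_L(i)$, rooted at $i$, with its features, taken up to isomorphism.

**Definition 2.1 (Locality).** A predictor $h$ is **$L$-local** if its output $h(A,Z)_i$ is a function of the ego-graph of $i$. Labels are $L$-local if $y_i$ is a function of this ego-graph decorated with the latent variables of its nodes.

Message-passing networks with $L$ layers are $L$-local, whatever their aggregation and weights. Normalizing by the degrees of neighbors costs one more hop. Labels are always assumed $L$-local. This includes the setting of Keriven and Viegas (2026), where $y_i$ depends on $x_i$ alone.

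For a loss $\ell$ with values in $[0,1]$, the empirical and expected risks are
$$\hat{\mathcal R}(h)=\frac1n\sum_{i=1}^n\ell(h(A,Z)_i,y_i),\qquad \mathcal R_n(h)=\mathbb E\,\hat{\mathcal R}(h).$$
Thus $\mathcal R_n$ is the risk on a new graph. We study the **estimation error** of a class $\mathcal H$,
$$\mathrm{Est}(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\big|\hat{\mathcal R}(h)-\mathcal R_n(h)\big|.$$
An empirical risk minimizer $\hat h$ satisfies $\mathbb E\mathcal R_n(\hat h)-\inf_{\mathcal H}\mathcal R_n\le2\,\mathrm{Est}(\mathcal H)$.

### 2.2 Complexity of the class and of the graph

We measure the class by its usual worst-case **Rademacher complexity**
$$\mathfrak R_M=\sup_{(g_k,y_k)_{k\le M}}\mathbb E_\sigma\sup_{h\in\mathcal H}\Big|\frac1M\sum_{k=1}^M\sigma_k\,\ell(h(g_k),y_k)\Big|.$$
Here the $g_k$ range over ego-graphs with at most $n$ nodes, and the $\sigma_k$ are independent uniform signs. With $M$ i.i.d. examples, the estimation error would be at most $2\mathfrak R_M$.

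**Definition 2.2 (Covering profile).** For integers $1\le M\le n$,
$$\mathrm{cov}(M)=\mathbb E\max_{|S|\le M}\frac{|B_L(S)|}{n}.$$

The profile is nondecreasing and subadditive, with $M/n\le\mathrm{cov}(M)\le1$. It depends only on $L$ and on the law of the unlabelled graph.

## 3 The estimation error on Latent Position Models

### 3.1 A Rademacher bound for one graph

**Theorem 3.1 (Upper bound).** For every LPM and every class $\mathcal H$ of $L$-local predictors,
$$\mathrm{Est}(\mathcal H)\;\lesssim\;L^3\log^9n\;\max_{1\le M\le n}\mathrm{cov}(M)\,\mathfrak R_M.$$

The term $M=n$ is the i.i.d. bound. Each other term accounts for a fraction $\mathrm{cov}(M)$ of the graph that may behave as only $M$ samples. Any worst-case Rademacher bound for independent ego-graphs thus yields a bound for one training graph.

Suppose that $\mathfrak R_M\lesssim\min(1,\sqrt{K/M})$ for an integer $1\le K\le n$. This holds for classes of size $2^K$, and for binary classifiers of VC dimension $K$ under the 0–1 loss. The maximum in Thm. 3.1 is then at most a constant times
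$$\Gamma(K)=\max_{K\le M\le n}\mathrm{cov}(M)\sqrt{\frac KM}=\sqrt{\frac K{n_{\rm eff}}},\qquad n_{\rm eff}=\min_{K\le M\le n}\frac M{\mathrm{cov}(M)^2}.$$
We call $n_{\rm eff}$ the **effective sample size** of the graph at complexity $K$.

### 3.2 Optimality for every kernel

**Theorem 3.2 (Lower bound).** Fix any $P_x$, $w$, $L$ and $1\le K\le n$, and use the 0–1 loss.

1. There are node features and a class $\mathcal H$ of at most $2^K$ $L$-local binary classifiers such that, with constant labels,
$$\mathrm{Est}(\mathcal H)\gtrsim\frac{\Gamma(K)}{L^3\log^2n}.$$
2. There are node features and a class $\mathcal H$ of at most $2^K$ $L$-local binary classifiers with the following property. For every algorithm that maps one labelled graph to a predictor $\hat h$, there are $L$-local labels whose Bayes predictor lies in $\mathcal H$ and for which
$$\mathbb E\mathcal R_n(\hat h)-\min_{h\in\mathcal H}\mathcal R_n(h)\gtrsim\frac{\Gamma(K)}{L^3\log n}.$$

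In the second part the algorithm may know the kernel, and $\hat h$ need not be local. Both classes consist of max-aggregation networks.

Together, the two theorems show that **on every LPM, the optimal rate for learning $L$-local classes of VC dimension $K$ from one graph is $\approx\Gamma(K)$**, and that empirical risk minimization attains it. Subadditivity also gives
$$\mathrm{cov}(K)\le\Gamma(K)\le\sqrt{2\,\mathrm{cov}(K)}.$$
Up to the factors above, one graph therefore suffices exactly when no $K$ balls cover a noticeable part of it.

The best centers in Def. 2.2 are chosen after seeing the whole graph, which a local predictor cannot do. The lower bound rests on the fact that they can be chosen before any edge is drawn. Define
$$\mathrm{cov}^\circ(M)=\sup_{Q\subset\mathcal X:\;P_x(Q)\le M/n}\mathbb P\big(x_i\in Q\text{ for some }i\in B_L(1)\big).$$

**Proposition 3.3 (Covering by a latent region).** For every LPM and $1\le M\le n$,
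$$\frac{\mathrm{cov}^\circ(M)}{\log n}\;\lesssim\;\mathrm{cov}(M)\;\lesssim\;L^3\log n\;\mathrm{cov}^\circ(M).$$

### 3.3 Structure of the proof

We view the training graph as a random sample of nodes from a larger population graph, and condition on the population. Three steps follow.

- **Pruning (Lemma A.2).** At each scale $M$, we restrict the exploration of balls so that no node is read by much more than $n\,\mathrm{cov}(M)/M$ others. This alters only about a fraction $\mathrm{cov}(M)$ of the balls. The same lemma gives Prop. 3.3.
- **Concentration (Lemma C.1).** An entropy inequality shows that the pruned balls concentrate like an independent sample, even if any two of them overlap.
- **Uniformity (Lemma C.2).** We pass from finite families to arbitrary classes without symmetrizing the graph. This step uses the Poisson-type tails that the entropy inequality gives for very rare events.

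## 4 Application to random graph models

Prop. 3.3 reduces the computation of the profile to first moments. The results are collected in Tab. 1. In this section, implied constants may depend on the fixed parameters of the model.

| Model | Covering profile | Optimal rate $\Gamma(K)$ |
|---|---|---|
| Erdős–Rényi, degree $d\ge2$ | $\min(1,Md^L/n)$ | $\min(1,\sqrt{Kd^L/n})$ |
| Geometric, radius $r$, dimension $D$ | $\min(1,M(Lr)^D)$ | $\min(1,\sqrt{K(Lr)^D})$ |
| Scale-free, $\tau\ge3$ | at most $\sqrt{M/n}$ | $\sqrt{K/n}$ |
| Scale-free, $2<\tau<3$ | $(M/n)^{(\tau-2)^L/(\tau-1)}$ | $(K/n)^{(\tau-2)^L/(\tau-1)}$ |

*Table 1. Profiles and rates, up to powers of $L\log n$. The depth is arbitrary in the first two rows and fixed in the last two.*

### 4.1 Graphs with balls of comparable size

**Proposition 4.1.** Suppose that, for some $V\in[1,n]$ and a constant $a$,
$$\mathbb E\big[|B_L(1)|\,\big|\,x_1\big]\le aV\ \text{ a.s.},\qquad\mathbb P\big(|B_L(1)|\ge V\big)\ge1/a.$$
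Then $\mathrm{cov}(M)\approx\min(1,MV/n)$ and $\Gamma(K)\approx\min(1,\sqrt{KV/n})$.

Standard neighborhood estimates (van der Hofstad, 2024; Penrose, 2003) give the hypothesis in two cases.

- **Erdős–Rényi graphs**, with $w=d/n$, $d\ge2$ and $V\asymp\min(n,d^L)$. One graph suffices up to depth about $\log_dn$. This is twice the depth at which two typical balls begin to meet.
- **Random geometric graphs** on the $D$-dimensional torus, with $nr^D\ge C_D\log n$ and $V\asymp n\min(1,Lr)^D$. At a fixed radius, adding nodes does not improve the polynomial order of the rate.

### 4.2 Scale-free graphs

Consider the power-law model of Chung and Lu (2002) with i.i.d. weights:
$$\mathbb P(x>t)=t^{-(\tau-1)}\quad(t\ge1),\qquad w(x,x')=\min(1,xx'/n).$$
For every $\tau>2$, the average degree is bounded.

**Proposition 4.2.** Fix $L$ and $\tau>2$. Then
$$\Gamma(K)\approx\sqrt{K/n}\quad\text{if }\tau\ge3,\qquad\qquad\Gamma(K)\approx(K/n)^{\frac{(\tau-2)^L}{\tau-1}}\quad\text{if }2<\tau<3.$$

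For $\tau\ge3$, hubs of polynomial degree cost only logarithmic factors. For $\tau<3$, the cost grows quickly with depth. With $\tau=2.5$ and $K$ fixed, one, two and three layers give the optimal rates $n^{-1/3}$, $n^{-1/6}$ and $n^{-1/12}$.

## 5 Conclusion and outlooks

On every LPM, the covering profile determines how well local predictors of a given complexity can be learned from one graph. It converts Rademacher bounds for independent examples into bounds for a single graph, and no algorithm improves on the resulting VC rate beyond powers of $L\log n$.

**Outlooks.** We have not optimized these powers. The lower bounds concern the worst class of a given complexity, and stable GNNs can do better, so a bound combining stability with the profile would be useful. The second part of Thm. 3.2 uses labels that depend on a neighborhood, and does not settle the minimax rate when $y_i$ depends on $x_i$ alone. Finally, our scale-free examples are LPMs. Sequential preferential attachment is not covered.

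# Appendix

App. A proves the results of Sec. 3, and App. B those of Sec. 4. App. C contains two self-contained lemmas that do not involve graphs.

## A General theory: proofs

### A.1 Sampling from a fixed population

Fix a graph on $[N]$, called the **population**, where $N\ge2n$ is a multiple of $n$. Put $q=n/N$. A configuration $\omega\in\{0,1\}^N$ specifies which sites are **present**. Distances and balls refer to the graph induced on the present sites. For $Q\subset[N]$, $B_L(Q)$ is the set of present sites within distance $L$ of a present site of $Q$.

Let $\mathbf P=\mathrm{Ber}(q)^{\otimes N}$ and $\mathbf P_n=\mathbf P(\cdot\mid|\omega|=n)$, with expectations $\mathbf E$ and $\mathbf E_n$. We use the binomial facts $\mathbf P(|\omega|=n)\ge1/(3\sqrt n)$ and $\mathbf P(|\omega|\ge n)\ge1/2$. For $1\le M\le n$, set
$$c_M=\max_{q|Q|\le M}\frac{\mathbf E|B_L(Q)|}n.$$
Then $M/n\le c_M\le1$, and $c_{2M}\le2c_M$ when $2M\le n$.

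**Lemma A.1.** If $\Phi\ge0$ is increasing in $\omega$, then $\mathbf E_n\Phi\le2\mathbf E\Phi$. If $(L+1)^2\le n$, then $\mathbf E|B_L(Q)|\le3\mathbf E_n|B_L(Q)|$ for every $Q$.

*Proof.* The function $\phi(m)=\mathbf E[\Phi\mid|\omega|=m]$ is nondecreasing, which gives the first claim.

Now take $\Phi=|B_L(Q)|$, and write $(m)_k$ for the falling factorial. Each covered site has a witnessing path with at most $L+1$ sites. When $m>n$ present sites are thinned uniformly to $n$, this path survives with probability at least $(n)_{L+1}/(m)_{L+1}$. Hence, for every $m$,
$$\phi(m)\le\phi(n)\big(1+(m)_{L+1}/(n)_{L+1}\big).$$
To conclude, $\mathbf E(|\omega|)_{L+1}\le n^{L+1}\le2(n)_{L+1}$. ∎

### A.2 Pruning the balls

A **schedule** is a deterministic set $\mathcal A\subset[N]\times\{0,\dots,L\}$. It lists the steps at which each site may be visited. An **$\mathcal A$-path** from $(v,s)$ to $i$ is a self-avoiding path $v=v_s,v_{s+1},\dots,v_t=i$ in the population, with $s\le t\le L$ and $(v_r,r)\in\mathcal A$ for all $r$. We use two associated sets.

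- The **pruned ball** $\tilde B(u)$ consists of the sites $i$ reached from $(u,0)$ by an $\mathcal A$-path whose sites are all present.
- The set of **readers** $W(i)$ consists of the sites $u$ for which some $\mathcal A$-path from $(u,0)$ to $i$ has all its sites present, except possibly $i$.

The set $W(i)$ does not depend on $\omega_i$. One can compute $\tilde B(u)$ by extending $\mathcal A$-paths one site at a time. This procedure reads $\omega_i$ exactly when $u\in W(i)$.

**Lemma A.2 (Pruning).** Let $1\le M\le n$ and $b=2(L+1)^2nc_M/M$. There are a schedule and a set $X(\omega)$ of present sites, increasing in $\omega$, such that:

1. $\tilde B(u)=B_L(u)$ for every present $u\notin X$, and $\mathbf E|X|\le2(L+1)^3nc_M$;
2. $\mathbf E\exp\big(|W(i)|/(2Lb)\big)\le2$ for every site $i$.

*Proof.* Put $\theta=1/(2(L+1)^2)$ and fix an order on all paths. Under a product measure, an increasing function and a decreasing event are negatively correlated (Harris, 1960). We use this in the following form.

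> **(H)** Let $E$ be an event of positive probability stating that all sites of a set $S$ are present and that each set in some list contains an absent site. If $\Phi$ is an increasing function of the sites outside $S$, then $\mathbf E[\Phi\mid E]\le\mathbf E\Phi$.

The event that a given path is the first fully present one in a given family has this form.

*Step 1: construction.* We build a set $Q$ of anchors, starting from $Q=\emptyset$ and the full schedule. Each anchor $i$ keeps a copy $\mathcal A_i$ of the schedule in force when it was selected. Let $Z_{v,s}$ be the number of $i\in Q$ for which some $\mathcal A_i$-path from $(v,s)$ to $i$ has all its sites present, except possibly $v$.

While some site $i$ has $\mathbf E|W(i)|>b$ for the current schedule $\mathcal A$, do the following:

- set $\mathcal A_i=\mathcal A$ and add $i$ to $Q$;
- delete from $\mathcal A$ every pair $(v,s)$ with $\mathbf EZ_{v,s}\ge1$.

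The construction is deterministic. Because of one-site paths, selecting $i$ deletes all remaining pairs $(i,s)$. No site is therefore selected twice, and the process stops. At the end, $\mathbf E|W(i)|\le b$ for all $i$.

One iteration increases $Z_{v,s}$ by at most one, and leaves it unchanged if $(v,s)$ has already been deleted. Thus $\mathbf EZ_{v,s}\le2$ at all times.

*Step 2: a second moment bound.* We claim that, at all times,
$$\mathbf P(Z_{v,s}\ge1)\ge\theta\,\mathbf EZ_{v,s}.\tag{1}$$
Since $Z_{v,s}$ does not depend on $\omega_v$, we may condition on $v$ being present. Fix an anchor $i$, and condition also on $\gamma$ being the first fully present $\mathcal A_i$-path from $(v,s)$ to $i$.

Consider any anchor $i'$ counted by $Z_{v,s}$, and cut its path at the last site $v'$ that lies on $\gamma$. The remainder is an $\mathcal A_{i'}$-path from some $(v',r)$ to $i'$, whose other sites are present and outside $\gamma$. Let $\Phi$ count the triples $(i',v',r)$ that admit such a path. Then $Z_{v,s}\le\Phi$. Moreover, $\Phi$ is an increasing function of the sites outside $\gamma$, and
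$$\mathbf E\Phi\le\sum_{v'\in\gamma}\sum_{r=0}^L\mathbf EZ_{v',r}\le2(L+1)^2.$$
Apply (H) and sum over $\gamma$ and $i$. This gives $\mathbf EZ_{v,s}^2\le\theta^{-1}\mathbf EZ_{v,s}$, and (1) follows from Cauchy–Schwarz.

*Step 3: there are few anchors.* Count in two ways the pairs $(u,i)$, with $i\in Q$, joined by a fully present $\mathcal A_i$-path from $(u,0)$. By the selection rule, each anchor contributes more than $qb$ in expectation. So whenever $Q\neq\emptyset$,
$$b\,q|Q|<\sum_uq\,\mathbf EZ_{u,0}\le\theta^{-1}\sum_uq\,\mathbf P(Z_{u,0}\ge1)\le\theta^{-1}\mathbf E|B_L(Q)|.$$
If $|Q|$ reached the integer $M/q$, we would get $bM<nc_M/\theta=bM$. The final set therefore satisfies $q|Q|<M$, and $\mathbf E|B_L(Q)|\le nc_M$.

*Step 4: proof of the first claim.* Let $X$ be the set of present sites $u$ that lie within distance $s$ of a present site $v$, for some deleted pair $(v,s)$. This set is increasing in $\omega$. If $u\notin X$ is present, every geodesic from $u$ of length at most $L$ is an $\mathcal A$-path, so $\tilde B(u)=B_L(u)$.

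Fix $u$ and explore its ball breadth-first. Step $0$ reads $u$. Step $r$ reads the unread population neighbors of the present sites found at step $r-1$. Let $m_r(\omega)$ be the conditional probability of $\{u\in B_L(Q)\}$ after step $r$.

Take an independent configuration $\omega'\sim\mathbf P$. Let $\omega^{(r)}$ agree with $\omega$ on the sites read up to step $r$, and with $\omega'$ elsewhere. Given $\omega$, the probability that $u\in B_L(Q)$ in $\omega^{(r)}$ is $m_r$.

Suppose that $u\in X(\omega)$, with witness $(v,s)$, and let $s_0\le s$ be the distance from $u$ to $v$. Since $(v,s)$ was deleted, $\mathbf EZ_{v,s}\ge1$. By (1), with probability at least $\theta$ there is a self-avoiding path $v,v_1,\dots,v_l$ ending in $Q$, with $l\le L-s_0$ and $v_1,\dots,v_l$ present in $\omega'$. Given such a path, there are three cases.

- None of $v_1,\dots,v_l$ is read by step $s_0$. Then $u\in B_L(Q)$ in $\omega^{(s_0)}$.
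- One of them is $u$. Then $u\in B_L(Q)$ in $\omega^{(0)}$.
- The earliest one read, say $v_k$, is read at a step $1\le r\le s_0$. In $\omega^{(r-1)}$, the sites $v_k,\dots,v_l$ are present and $v_k$ is within distance $r$ of $u$. So $u\in B_L(Q)$ in $\omega^{(r-1)}$.

Hence $u\in X$ implies $\sum_{r=0}^Lm_r\ge\theta$. Since $\mathbf Em_r=\mathbf P(u\in B_L(Q))$, Markov's inequality gives
$$\mathbf P(u\in X)\le(L+1)\,\theta^{-1}\,\mathbf P(u\in B_L(Q)).$$
Sum over $u$ and use Step 3.

*Step 5: proof of the second claim.* This is a tree-graph argument. Condition on $i$ being present, and put $S_0=\{i\}$. Given sites $u_1,\dots,u_k$, define $\gamma_l$ successively as the first fully present $\mathcal A$-path from $(u_l,0)$ that meets $S_{l-1}$ exactly at its last site. Put $S_l=S_{l-1}\cup\gamma_l$, so that $|S_l|\le1+lL$.

Let $N_k$ count the tuples for which all these paths exist. Initial segments of $\mathcal A$-paths are $\mathcal A$-paths, so $|W(i)|^k\le N_k$.

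Prescribing $u_1,\dots,u_l$ and $\gamma_1,\dots,\gamma_l$ defines an event as in (H), with $S=S_l$. The number of admissible $u_{l+1}$ is an increasing function of the sites outside $S_l$, bounded by $\sum_{v\in S_l}|W(v)|$. Therefore $\mathbf EN_{l+1}\le(1+lL)\,b\,\mathbf EN_l$. It follows that $\mathbf E|W(i)|^k\le k!\,(Lb)^k$, and we sum the exponential series. ∎

### A.3 Proof of Thm. 3.1

We always have $\mathrm{Est}(\mathcal H)\le2\mathfrak R_1\le2n\,\mathrm{cov}(1)\mathfrak R_1$. We may therefore assume that $n$ exceeds a large constant and that $(L+1)^2\le n$.

Each $h\in\mathcal H$ defines a function $f$ of a rooted graph with latent variables, namely the loss of $h$ at the root. Let $\mathcal F$ be the class of these functions. We set $f=0$ on the empty graph and on graphs with more than $n$ nodes.

*Step 1: reduction to a population.* Draw a population with $N=n^2$ nodes from the same $P_x$ and $w$. The graph induced on $\omega\sim\mathbf P_n$ has the law of the training graph. Put $\mathcal R^{\rm pop}=\mathbf E_n\hat{\mathcal R}$.

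Split the population at random into $n$ blocks of size $n$, and take the ego-graph of one random node inside each block. Unconditionally, these $n$ labelled ego-graphs are i.i.d., with mean loss $\mathcal R_n(h)$. Given the population, their mean loss is $\mathcal R^{\rm pop}(h)$. Jensen's inequality and ordinary symmetrization give
$$\mathbb E\sup_h|\mathcal R^{\rm pop}(h)-\mathcal R_n(h)|\le2\mathfrak R_n=2\,\mathrm{cov}(n)\mathfrak R_n.\tag{2}$$

Now fix the population. For every $\omega$, define $\hat{\mathcal R}(h)=\frac1n\sum_{u\in[N]}f(B_L(u))$, where a set of sites stands for the graph it induces, rooted at $u$. Absent sites have empty balls. By Jensen's inequality,
$$\mathbf E_n\sup_h|\hat{\mathcal R}-\mathcal R^{\rm pop}|\le2\,\mathbf E_n\sup_h|\hat{\mathcal R}-\mathbf E\hat{\mathcal R}|.\tag{3}$$

*Step 2: decomposition over scales.* Let $M$ range over $1,2,4,\dots,M_*$, where $n/2<M_*\le n$. Lemma A.2 provides $\tilde B_M$, $X_M$, $W_M$ and $b_M$. Write
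$$f(B_L(u))=\big[f(B_L(u))-f(\tilde B_1(u))\big]+\sum_{M<M_*}\big[f(\tilde B_M(u))-f(\tilde B_{2M}(u))\big]+f(\tilde B_{M_*}(u)).$$
We sum over $u$, divide by $n$, and compare each term with its $\mathbf P$-mean.

The first term is bounded in absolute value by $\mathfrak R_1|X_1|/n$. By Lemmas A.1 and A.2, its contribution to (3) is $\lesssim L^3c_1\mathfrak R_1$.

The term of index $M<M_*$ is a difference of two integrals $\hat\mu f$, against the random measures
$$\hat\mu=\frac1n\sum_u\mathbf 1\{\tilde B_M(u)\ne\tilde B_{2M}(u)\}\,\delta_{(u,\tilde B_{M'}(u))},\qquad M'\in\{M,2M\}.$$
The last term is one such integral, with $M'=M=M_*$ and no indicator. We discard atoms that are empty or have more than $n$ sites.

Fix one of these measures and put $\mu=\mathbf E\hat\mu$. Its total mass is $\lesssim L^3c_M$. For $M<M_*$ this follows from the first claim of Lemma A.2, and for $M=M_*$ from $c_{M_*}\ge1/2$.

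*Step 3: finite families.* The contribution of $u$ to $\hat\mu$ is computed by a decision tree $T_u$ that explores the one or two pruned balls involved. Use the second claim of Lemma A.2, the bound $b_{2M}\le b_M$, and a union bound. Outside an event $E$ with $\mathbf P(E)\le n^{-8}$, every site is read by at most $\bar b=CLb_M\log n$ trees.

Let $g$ be a real function on rooted graphs, and let $g_u/n$ be the contribution of $u$ to $\hat\mu g$. For any law $\nu$ on configurations, the variational inequality for relative entropy gives
$$\mathbb E_\nu g_u\le\mathrm{KL}(\nu_{T_u}\|\mathbf P_{T_u})+\mathbf E(e^{g_u}-1),$$
where the subscript $T_u$ denotes the law of the answers read by $T_u$. Sum over $u$ and apply Lemma C.1 with $p=\bar b/N$:
$$\mathbb E_\nu\hat\mu g-\mu(e^g-1)\lesssim\frac{\bar b}n\log^2n\,\big(1+\mathrm{KL}(\nu\|\mathbf P)\big)+\nu(E)\,n^3\log n.\tag{4}$$

Given a finite family $\mathcal G$, let $g^*(\omega)$ maximize $\hat\mu g-\mu(e^g-1)$ over $\mathcal G$. Apply (4) to $g$ and $\nu=\mathbf P_n(\cdot\mid g^*=g)$, and average over the value of $g^*$. The average relative entropy is at most $\log(3\sqrt n\,|\mathcal G|)$. The average of $\nu(E)$ is $\mathbf P_n(E)\le3n^{-7}$. Hence
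$$\mathbf E_n\max_{g\in\mathcal G}\big[\hat\mu g-\mu(e^g-1)\big]\le\frac\lambda M\log(n|\mathcal G|),\qquad\lambda=C'L^3c_M\log^3n.$$

*Step 4: the whole class.* For $C'$ large, $\mu/\lambda$ has mass at most one. Every configuration has $\mathbf P$-probability at least $n^{-n^2}$. So $\hat\mu$ is carried by the support of $\mu$, and the atoms of $\mu/\lambda$ are at least $e^{-n^3}$. Lemma C.2, applied to $\hat\mu/\lambda$ and $\mu/\lambda$, yields
$$\mathbf E_n\sup_{f\in\mathcal F}|\hat\mu f-\mu f|\lesssim L^3\log^7n\;c_M\mathfrak R_M.$$

*Step 5: back to the profile.* Let $Q$ attain $c_M$. Under $\mathbf P_n$, the number of its present sites is hypergeometric with mean at most $M$. It exceeds $CM\log n$ with probability at most $1/n$. Otherwise, these sites split into $O(\log n)$ sets of size at most $M$. By Lemma A.1,
$$c_M\lesssim\log n\;\mathbf E_n\max_{|S|\le M}\frac{|B_L(S)|}n.$$
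Averaging over the population gives $\mathbb Ec_M\lesssim\log n\;\mathrm{cov}(M)$. Sum over the $O(\log n)$ scales and add (2). ∎

### A.4 Proof of Prop. 3.3

The first inequality is proved as in Step 5 above, with a binomial count in place of a hypergeometric one. For the second, we may assume $(L+1)^2\le n$, since $\mathrm{cov}^\circ(M)\ge1/n$.

*A fixed population.* Take the schedule of Lemma A.2. For every set $S$ of at most $M$ present sites,
$$|B_L(S)|\le|X|+M\max_{i\text{ present}}|W(i)|.$$
Since $W(i)$ is independent of $\omega_i$, we have $\mathbf E\sum_i\omega_ie^{|W(i)|/(2Lb)}\le2n$. By Jensen's inequality, the maximum above has mean at most $2Lb\log(1+2n)$. Both parts of Lemma A.1 now give
$$\mathbf E_n\max_{|S|\le M}|B_L(S)|\;\lesssim\;L^3\log n\;\max_{q|Q|\le M}\mathbf E_n|B_L(Q)|.\tag{5}$$
The constant does not depend on $N$.

*Approximating the LPM.* Keep $n$ fixed. We use the cut norm
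$$\|k\|_\square=\sup_{0\le\phi,\psi\le1}\big|\mathbb E\,k(x,x')\phi(x)\psi(x')\big|,$$
for which we refer to Lovász (2012). The measure $P_x$ is atomless, thanks to its noise coordinates. Approximate $w$ in $L^1$ by a step function, refine the partition, and round the values independently to $0$ or $1$. For any $\epsilon>0$, this gives a symmetric $\{0,1\}$-valued step kernel $w'$ on $N$ cells of equal measure, with $\|w-w'\|_\square\le\epsilon$. Here $N$ can be an arbitrarily large multiple of $n$.

For a graph $F$ on $[n]$ and measurable sets $S_1,\dots,S_n$, consider the event that the sampled graph is $F$ and that $x_i\in S_i$ for all $i$. Replacing $w$ by $w'$ one pair of nodes at a time changes its probability by at most $\binom n2\epsilon$.

Under $w'$, the nodes fall in distinct cells except with probability $n^2/N$. Conditionally on this, they form a $\mathbf P_n$-sample of the population of cells. A set $Q$ in (5) is a union of cells of measure at most $M/n$.

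So, after division by $n$, the left side of (5) is $\mathrm{cov}(M)+o(1)$ and the maximum on the right is at most $\mathrm{cov}^\circ(M)+o(1)$, as $\epsilon\to0$ and $N\to\infty$. ∎

### A.5 Proof of Thm. 3.2

Let $M\ge K$ attain $\Gamma(K)$. By Prop. 3.3, there is a region $Q$ with $P_x(Q)\le M/n$ whose covering probability $\kappa$ satisfies
$$\kappa\ge\frac1{2n},\qquad\kappa\gtrsim\frac{\mathrm{cov}(M)}{L^3\log n}.$$
Call $v$ an anchor if $x_v\in Q$. Using fresh noise coordinates, give each node a uniform priority $\xi_v\in(0,1]$, a uniform category $k_v\in[K]$ and a sign $\zeta_v$.

The **leader** of $u$ is the anchor of highest priority in $B_L(u)$, if there is one. The features include $\xi_v\mathbf 1\{x_v\in Q\}$, as first coordinate, and $k_v$. Then $L$ rounds of lexicographic max-aggregation deliver the leader's features to $u$. At nodes without a leader, all labels and all classifiers $h_\theta$ below equal $1$.

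*Part 1.* Let the signs be uniform and included in the features, and let all labels be $1$. For $\theta\in\{\pm1\}^K$, let $h_\theta$ output $\theta_{k_v}\zeta_v$ at nodes with leader $v$. All these classifiers have risk $\kappa/2$.

Let $p_v$ be the fraction of nodes led by $v$, and let $N_k$ be the number of anchors of category $k$. Comparing $h_\theta$ with $h_{-\theta}$, then using Khintchine's inequality and Cauchy–Schwarz, we get
$$\mathrm{Est}(\mathcal H)\ge\frac12\,\mathbb E\sum_k\Big|\sum_{v:k_v=k}p_v\zeta_v\Big|\gtrsim\mathbb E\sum_k\Big(\sum_{v:k_v=k}p_v^2\Big)^{1/2}\ge\mathbb E\,\frac{\sum_vp_v}{\sqrt{1\vee\max_kN_k}}.$$
Except with probability $1/(4n)$, we have $\max_kN_k\le C(M/K)\log n$. Also $\sum_vp_v\le1$ and $\mathbb E\sum_vp_v=\kappa$. The right side is therefore $\gtrsim\kappa\sqrt{K/(M\log n)}$.

*Part 2.* We use Assouad's method. The signs are now hidden, and the label of a node is the sign of its leader. Under the parameter $\theta\in\{\pm1\}^K$, let
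$$\mathbb E[\zeta_v\mid k_v]=\epsilon\,\theta_{k_v},\qquad\epsilon=\tfrac13\sqrt{K/M}.$$
The law of the graph and features does not depend on $\theta$. The Bayes predictor $h_\theta$ outputs $\theta_{k_v}$ at nodes with leader $v$. We take $\mathcal H=\{h_\theta\}$.

For a uniform node $u$ of a new graph, the excess risk of any classifier $h$ is
$$\epsilon\sum_{k=1}^K\mathbb P\big(u\text{ has a leader of category }k,\ h(A,Z)_u\ne\theta_k\big).$$
Let $\theta$ and $\theta'$ differ only in coordinate $k$. For every $h$, their $k$-th terms sum to $\epsilon\kappa/K$. Their training distributions differ only through the signs of the anchors of category $k$, whose expected number is at most $M/K$. The relative entropy between them is thus at most
$$\frac MK\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac13.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence the expected $k$-th terms of $\hat h$ under $\theta$ and $\theta'$ sum to at least $\epsilon\kappa/(2K)$. Averaging over $\theta$ and summing over $k$ gives an expected excess risk of at least $\epsilon\kappa/4$ for some $\theta$. ∎

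## B Examples: proofs

By Prop. 3.3, it suffices to estimate $\mathrm{cov}^\circ$. Put $\epsilon=M/n$.

### B.1 Proof of Prop. 4.1

If $P_x(Q)\le\epsilon$, the expected covered fraction is at most
$$\frac1n\,\mathbb E\sum_i\mathbf 1\{x_i\in Q\}\,|B_L(i)|\le a\epsilon V.$$
Conversely, let $Q$ have measure $\epsilon$ and depend only on a noise coordinate. Node $1$ is then covered with probability at least $a^{-1}(1-(1-\epsilon)^V)\gtrsim\min(1,\epsilon V)$. The maximum defining $\Gamma(K)$ is attained, up to the stated factors, at $M=\max(K,\lceil n/V\rceil)$. ∎

### B.2 Proof of Prop. 4.2

*Upper bound.* Fix $Q$ with $P_x(Q)\le\epsilon$. Let $\pi_s$ be the conditional probability, given the latent variable of node $1$, that a path of length $s$ joins it to a node whose latent variable is in $Q$. Write $x$ for the weight of node $1$, and put $a_s=\mathbb E[x\pi_s]$.

The quantity $a_0$ is largest when $Q$ consists of the largest weights, so $a_0\lesssim\epsilon^{(\tau-2)/(\tau-1)}$. A union bound over the first edge gives $\pi_{s+1}\le\min(1,xa_s)$. Hence $\mathbb E\pi_{s+1}\lesssim a_s$, and
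$$a_{s+1}\le\mathbb E[x\min(1,xa_s)]\lesssim\begin{cases}a_s^{\tau-2}&\text{if }2<\tau<3,\\ a_s\log(2+1/a_s)&\text{if }\tau\ge3.\end{cases}$$

For $\tau\ge3$, we obtain $\mathrm{cov}^\circ(M)\lesssim\sqrt\epsilon\,\log^Ln$. The choice $M=n$ shows that $\Gamma(K)\ge\sqrt{K/n}$, which settles this case.

For $\tau<3$, we obtain $\mathrm{cov}^\circ(M)\lesssim\epsilon^\vartheta$, where $\vartheta=(\tau-2)^L/(\tau-1)$.

*Lower bound for $\tau<3$.* We follow a path of increasing weights, as in Norros and Reittu (2006). Put $t_L=\epsilon^{-1/(\tau-1)}$, $t_{s-1}=t_s^{\tau-2}$ and $Q=\{x\ge t_L\}$. For large $n$, form $L$ disjoint groups of $\lfloor(n-1)/L\rfloor$ nodes other than node $1$.

Each node of the first group has weight at least $t_1$ and is adjacent to node $1$ with probability at least $t_1^{-(\tau-2)}/n=\epsilon^\vartheta/n$. So such a node exists with probability $\gtrsim\epsilon^\vartheta$.

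Suppose we have reached a node of weight at least $t_{s-1}$, with $s\ge2$. Since $t_{s-1}t_s=t_s^{\tau-1}\le n$, each node of group $s$ has weight at least $t_s$ and is adjacent to it with probability at least $1/n$. The path therefore extends with probability bounded below.

This proves $\mathrm{cov}^\circ(M)\asymp\epsilon^\vartheta$. As $\vartheta<1/2$, the expression $(M/n)^\vartheta\sqrt{K/M}$ is largest at $M=K$. ∎

## C Additional technical material

### C.1 An entropy inequality for decision trees

A decision tree reads distinct coordinates of $\omega$ one at a time, choosing each from the previous answers.

**Lemma C.1.** Let $\mathbf P=\mathrm{Ber}(q)^{\otimes N}$ with $1/N\le q\le1/2$, and let $T_1,\dots,T_N$ be decision trees. Let $\delta_i(\omega)$ be the fraction of them that read coordinate $i$ on input $\omega$. For any law $\nu$ and any $p\ge1/N$, put $\eta=\nu(\max_i\delta_i>p)$. Then
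$$I:=\frac1N\sum_u\mathrm{KL}(\nu_{T_u}\|\mathbf P_{T_u})\lesssim p\log^2N\,\big(1+\mathrm{KL}(\nu\|\mathbf P)\big)+\eta N\log N.$$

For non-adaptive trees, a version without logarithms is Shearer's inequality (see Gavinsky et al., 2015).

*Proof.* Put $r=\lceil3\log_2N\rceil$. Since $I\le\mathrm{KL}(\nu\|\mathbf P)$, we may assume $8r^2p\le1$.

*Test functions.* Draw $\omega\sim\nu$ and an independent uniform $u$. Let $i_k$ be the $k$-th coordinate read by $T_u$. Sums over $k$ stop when the tree halts. Let $\rho_k$ be the density, with respect to $\mathrm{Ber}(q)$, of the law of $\omega_{i_k}$ given $u$ and the previous answers. Write $\langle\cdot\rangle$ for the mean under $\mathrm{Ber}(q)$, and set
$$f_k=\log\frac{1+\rho_k}2,\qquad g_k=f_k-\langle f_k\rangle,\qquad J_k=\langle(\rho_k-1)f_k\rangle=\langle\rho_kg_k\rangle\ge0.$$
Since $\rho_k\le N$, we have $|g_k|\le\log(2N)$.

For $\rho\ge0$ and $f=\log\frac{1+\rho}2$,
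$$\rho\log\rho-\rho+1\le2(\rho-1)f,\qquad e^{|f|}-1-|f|\le(\rho-1)f.$$
For the first inequality, bound the left side by $(\rho-1)\log\rho$ if $\rho\ge1$, and by $(\rho-1)^2$ if $\rho\le1$. Then use $\log\rho\le2f\le\rho-1$. For the second, the left side is at most $|f|(e^{|f|}-1)$, which is at most $2f(e^f-1)$ because $f\ge-\log2$.

Put $J=\mathbb E\sum_kJ_k$. The first inequality and the chain rule give $I\le2J$. The second gives, for $|t|\le1$,
$$\log\langle e^{tg_k}\rangle\le\langle e^{tf_k}-1-tf_k\rangle\le t^2J_k.\tag{6}$$

*Running several trees.* Let $I_j$ be the average increase in the relative entropy of the answers when $T_u$ is run after $j$ independent uniformly chosen trees. Then $I_j\ge0$ and
$$\sum_{j\ge0}I_j\le\mathrm{KL}(\nu\|\mathbf P).\tag{7}$$
In the chain rule for $I_j$, only the coordinates not read by the earlier trees contribute.For each such coordinate $i_k$, apply the variational inequality for relative entropy, conditionally on everything read so far, with the test function $tg_k$. Given $\omega$ and $u$, the coordinate $i_k$ is missed by the earlier trees with probability $(1-\delta_{i_k}(\omega))^j$. With (6), we get
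$$I_j\ge t\,a(j)-t^2J,\qquad a(j)=\mathbb E\sum_kg_k(\omega_{i_k})\,(1-\delta_{i_k}(\omega))^j.\tag{8}$$
Note that $a(0)=J$.

*The sequence $a(j)$ is often large.* The terms of $a(j)$ have both signs, so we cannot simply compare $(1-\delta)^j$ with $1$. Consider instead the polynomial
$$\Pi(x)=\mathbb E\Big[\mathbf 1\{\max_i\delta_i\le p\}\sum_kg_k(\omega_{i_k})\sum_{s=0}^r\binom xs(-\delta_{i_k})^s\Big],$$
of degree at most $r$. For integers $0\le j\le1/p$ and $\delta\le p$, we have $\binom js\delta^s\le1/s!$. Therefore
$$|a(j)-\Pi(j)|\le\epsilon:=N\log(2N)\,(2^{-r}+\eta)\le p+\eta N\log(2N).$$
If $J\le6\epsilon$ we are done, so suppose $J>6\epsilon$.

On $[0,1/p]$, Markov's inequality for polynomials states that $\|\Pi'\|_\infty\le2r^2p\|\Pi\|_\infty$. So $|\Pi|\ge\|\Pi\|_\infty/2\ge(J-\epsilon)/2$ on a subinterval of length $1/(4r^2p)$. This subinterval contains at least $1/(8r^2p)$ integers $j$, and each satisfies $|a(j)|\ge J/4$.

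For these $j$, take $t=\pm1/8$ in (8) to get $I_j\ge J/64$. By (7), $J\le512\,r^2p\,\mathrm{KL}(\nu\|\mathbf P)$. ∎

### C.2 From finite families to Rademacher complexity

**Lemma C.2.** Let $1\le M\le n$. Let $\mu$ be a measure of mass at most one on a finite set $\mathcal D$, giving each point mass at least $e^{-n^3}$. Let $\hat\mu$ be a random measure on $\mathcal D$ such that, for every finite family $\mathcal G$ of real functions,
$$\mathbb E\max_{g\in\mathcal G}\big[\hat\mu g-\mu(e^g-1)\big]\le\frac{\log(n|\mathcal G|)}M.\tag{9}$$
Then every bounded class $\mathcal F$ on $\mathcal D$, with worst-case Rademacher complexity $\mathfrak R_M$, satisfies
$$\mathbb E\sup_{f\in\mathcal F}|\hat\mu f-\mu f|\lesssim\mathfrak R_M\log^4n.$$

*Proof.* Rescale so that $\sup_f\|f\|_\infty=1$. Khintchine's inequality then gives $\mathfrak R_M\ge1/\sqrt{2M}$. Taking $g=1$ in (9) gives $\mathbb E\hat\mu(\mathcal D)\lesssim\log n$.

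Let $C_0$ be a large constant and $t_*=5C_0\mathfrak R_M\log n$. If $t_*\ge1$, the claim follows from the bound on the total mass. Otherwise, for $t_*\le t\le1$, put
$$\delta=\frac t{C_0\log n},\qquad v_t=\frac{Mt_*^2}{t^2}\in[1,M].$$

*Step 1: shattering.* Let $S\subset\mathcal D$ and $\theta\in(\delta\mathbb Z)^S$. A class **shatters** $(S,\theta)$ if, for each $S'\subset S$, one of its functions satisfies $f\le\theta$ on $S'$ and $f\ge\theta+\delta$ on $S\setminus S'$.

Suppose that $\mathcal F$ shatters such a pair with $1\le|S|\le M$. Repeat each point of $S$ exactly $\lfloor M/|S|\rfloor$ times and complete the sample arbitrarily. Khintchine's inequality gives $\mathfrak R_M\ge\frac\delta4\sqrt{|S|/M}$. Since $\delta\ge5\mathfrak R_M$, no set of size $M$ is shattered, and every shattered set has size at most $v_t$.

*Step 2: separated families.* This step follows Rudelson and Vershynin (2006). Let $A\subset\mathcal F$ be finite and nonempty. Suppose that any two of its functions differ by more than $t$ somewhere on a given set of $D$ points. We claim that the number $s(A)$ of pairs shattered by $A$ within these points, including the empty pair, is at least $\sqrt{|A|}$.

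We argue by induction, so let $|A|\ge2$. Some point $i$ separates two independent uniform elements of $A$ with probability at least $1/(2D)$. Let $m$ be a median of $f(i)$ for $f$ uniform in $A$. Up to a change of sign, $\mathbb P(f(i)>m+t/2)\ge1/(8D)$.

Let $\theta_1<\theta_2<\cdots$ be the points of $\delta\mathbb Z$ in $[m,m+t/2]$, and put $q_j=\mathbb P(f(i)>\theta_j)\in[1/(8D),1/2]$. Since $D\le e^{n^3}$ and $C_0$ is large, there are more than $2+\log_2\log_2(8D)$ such points. Hence $q_{j+1}\ge q_j^2$ for some $j$.

Define $A_-=\{f\in A:f(i)\le\theta_j\}$ and $A_+=\{f\in A:f(i)>\theta_{j+1}\}$. These are disjoint and nonempty, and
$$\sqrt{|A_-|}+\sqrt{|A_+|}\ge\big(\sqrt{1-q_j}+q_j\big)\sqrt{|A|}\ge\sqrt{|A|}.$$
A pair shattered by both $A_-$ and $A_+$ does not involve $i$. Adding $(i,\theta_j)$ to it gives a pair shattered by $A$ but by neither part. Thus $s(A)\ge s(A_-)+s(A_+)$, which proves the claim.

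By Step 1, $s(A)\le(4D/\delta)^{v_t}$. Therefore
$$\log|A|\le2v_t\log(4D/\delta).\tag{10}$$

*Step 3: nets with an exceptional set.* Let $\eta\le n^{-2}$. Choose a maximal family $A\subset\mathcal F$ whose distinct elements satisfy $\mu(|f-f'|>t)>\eta$.

If $|A|\ge2$, sampling from the normalized measure $\mu$ shows that some $D\le1+2\log|A|/\eta$ points separate all pairs of $A$. Insert this in (10), and use $v_t\le n$ and $1/\delta\le n$. We obtain
$$\log|A|\lesssim v_t\log(1/\eta).\tag{11}$$

Take $\eta_r=n^{-2^r}$ for $1\le r\le R=\lceil3\log_2n\rceil$. By maximality, each $f\in\mathcal F$ has a representative $f_{t,r}$ in the corresponding net, with $\mu(|f-f_{t,r}|>t)\le\eta_r$. As $\eta_R<e^{-n^3}$, we have $|f-f_{t,R}|\le t$ everywhere.

*Step 4: the coarsest net also works for $\hat\mu$.* Each set $E=\{|f_{t,r}-f_{t,r+1}|>2t\}$ has $\mu(E)\le2\eta_r$. By (11), there are at most $\eta_r^{-Cv_t}$ such sets as $f$ varies. Apply (9) to the functions $\frac12\log(1/\eta_r)\mathbf 1_E$ and divide by $\frac12\log(1/\eta_r)$. The logarithms cancel, and
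$$\mathbb E\max_E\hat\mu(E)\lesssim\sqrt{\eta_r}+\frac{v_t}M\lesssim\frac{v_t}M.$$
Outside the union of these sets over $r<R$, we have $|f-f_{t,1}|\le2Rt$. Writing $f_t=f_{t,1}$, we conclude that
$$\mathbb E\sup_f\,(\hat\mu+\mu)\big(|f-f_t|>2Rt\big)\lesssim\frac{Rv_t}M.\tag{12}$$

*Step 5: chaining.* Let $t_k=2^{-k}$ for $0\le k\le k_*$, where $t_*\le t_{k_*}<2t_*$. Then $k_*\lesssim\log n$. Set $f_{t_0}=0$, and let $\Delta_kf$ be $f_{t_k}-f_{t_{k-1}}$ clipped to $[-6Rt_k,6Rt_k]$.

At a given point, no clipping occurs before the first $k$ with $|f-f_{t_k}|>2Rt_k$. Hence
$$\Big|f-\sum_{k=1}^{k_*}\Delta_kf\Big|\le2Rt_{k_*}+\sum_{k=1}^{k_*}16Rt_k\,\mathbf 1\{|f-f_{t_k}|>2Rt_k\}.$$
By (12), the expected supremum over $f$ of the $(\hat\mu+\mu)$-integral of this remainder is
$$\lesssim Rt_*\log n+R^2\sum_k\frac{t_*^2}{t_k}\lesssim t_*\log^2n.$$

For each $k$, the family $\{\Delta_kf\}$ has at most $n^{Cv_{t_k}}$ elements, by (11). Put $\lambda=t_*/t_k\le1$, so that $\lambda^2=v_{t_k}/M$. Apply (9) to the functions $g=\pm\lambda\,\Delta_kf/(6Rt_k)$, for which $e^g-1\le g+\lambda^2$. This gives
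$$\mathbb E\sup_f|(\hat\mu-\mu)\Delta_kf|\lesssim\frac{Rt_k}\lambda\,\lambda^2\log n=Rt_*\log n.$$
Summing over $k$ and adding the remainder gives a total $\lesssim t_*\log^3n\lesssim\mathfrak R_M\log^4n$. ∎
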